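\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\vspace{1ex}}

\newcommand{\PS}{{\cal P}_1}
\newcommand{\PR}{{\cal P}_2}
\newcommand{\COT}{C_{\mathtt{OT}}}
\newcommand{\CSh}{C_{\mathtt{Sh}}}
\newcommand{\er}{\mathsf{e}}
\newcommand{\bb}{\overline{b}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Lowering the Erasure Threshold for Oblivious Transfer at Shannon
Capacity via Hashed Erasure Emulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the oblivious transfer (OT) capacity, against passive adversaries,
of the binary symmetric erasure channel (BSEC) with erasure probability $p$
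and crossover probability $0<q<1/2$. This capacity is known to equal the
Shannon capacity when $p\ge 1/2$. We prove that the equality holds for all
$p\ge p^\star(q)$, where the explicit threshold $p^\star(q)$ is below $1/2$
for every such $q$ and tends to $1/4$ as $q\to1/2$. In our protocol the
sender hashes the parities that are used to emulate erasures, and the
receiver aligns the emulated erasures of one string with unerased symbols of
the other. The resulting lower bound strictly exceeds the recursive bound of
Suda, Watanabe, and Yamaguchi for all $0\le p<1/2$. We also determine the OT
capacity as $q\to0$ up to an error $O(q\log\log(1/q))$, uniformly in
$0\le p\le1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In secure two-party computation \cite{Yao82}, two parties evaluate a function
of their inputs while disclosing nothing else about them. Oblivious transfer
(OT) \cite{EGL85} suffices for every such task \cite{Kilian88}, and a noisy
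channel suffices for OT with information-theoretic security \cite{CK88}. The
best rate of the latter conversion is the OT capacity, defined by Nascimento
and Winter \cite{NW08}. General upper bounds are due to Ahlswede and
Csisz\'ar \cite{AC13} and to Rao and Prabhakaran \cite{RP14}. In particular,
the OT capacity never exceeds the Shannon capacity.

For the binary symmetric erasure channel (BSEC) with erasure probability
$p\ge1/2$, the two capacities coincide \cite{AC13}. For $p<1/2$, the protocol
of \cite{AC13} runs short of erasures, and a fraction $1-2p$ of the channel
uses is left over. These uses form a binary symmetric channel (BSC). Suda,
Watanabe, and Yamaguchi \cite{SWY24} recycled them by emulating erasures
recursively. Later work raised the rate for the BSC, by polarization and
interactive key agreement \cite{SW25} and by reverse reconciliation
\cite{KW26}; see also the low-noise bound of \cite{Mergen26}, as reported in
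\cite{KW26}. Each of these results improves the bound for the BSEC through
the leftover part. To our knowledge, however, the OT capacity has not been
determined for any BSEC with $0<p<1/2$ and crossover probability $0<q<1/2$.

In this paper, we process the erasures and the leftover symbols jointly. For
passive adversaries and $0<q<1/2$, we obtain the following results.
\begin{itemize}
\item The OT capacity equals the Shannon capacity for all $p\ge p^\star(q)$,
where $1/4\le p^\star(q)<1/2$ is explicit (Theorem~\ref{thm:main}). For
example, $p\ge1/3$ suffices when $q=0.3$. As $q\to0$, the distance
$1/2-p^\star(q)$ is optimal up to a factor $4+o(1)$.
\item For every $0\le p<1/2$, we strictly improve the main theorem of
\cite{SWY24} (Theorem~\ref{thm:recursive}). For $0<p<1/2$, we also improve
on treating the leftover part separately by any BSC protocol that operates
below the Shannon capacity, such as those of \cite{SW25,KW26}. For the BSC
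with $0.3\le q<1/2$, we halve the gap between the bound of \cite{KW26} and
the Shannon capacity.
\item As $q\to0$, the OT capacity is
$p+(1-p)q\log\frac{(1-2p+q)^2}{q}+O(q\log\log\frac1q)$, uniformly in
$0\le p\le1/2$ (Theorem~\ref{thm:low}).
\end{itemize}

Several ingredients come from earlier work. The recursive pairing of symbols
is that of \cite{SWY24}; as an operation on the noise, it is one branch of
Peres's iteration of von Neumann's extractor \cite{vN51,Peres92}. Sending
hashes of parities in place of the parities is known from entanglement
distillation and key agreement \cite{VV05,WMUK07}. Suda and Watanabe
\cite[Sec.~V]{SW25} brought it to OT, with a receiver who gives dummy replies
for the string that he did not choose. Our new step is to let the receiver
sample the dummy replies \emph{before} he selects the indices. He can then
place unerased symbols exactly where the replies announce an emulated
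erasure, and those symbols serve the other string.

Section~\ref{sec:problem} states the problem and the upper bound that we use.
Section~\ref{sec:review} collects the known tools and lower bounds.
Section~\ref{sec:protocol} contains the new protocol and the main theorem,
and Section~\ref{sec:low} treats low noise. Section~\ref{sec:discussion}
lists what remains open.

\section{Problem Formulation}\label{sec:problem}

Logarithms are to base $2$, $h$ is the binary entropy function,
$[n]=\{1,\ldots,n\}$, and $\bb=b\oplus1$. We write $I(X\wedge Y)$ for mutual
information and $d_{\mathtt{var}}$ for variational distance.

The sender $\PS$ holds independent uniform strings $K_0,K_1\in\{0,1\}^l$, and
the receiver $\PR$ holds an independent uniform bit $B$. They use a channel
$W$ from $\PS$ to $\PR$ a total of $n$ times, with inputs $X^n$ and outputs
$Y^n$. They also have private randomness and unlimited noiseless discussion,
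whose transcript is $\Pi$. Both follow the protocol. At the end, $\PR$ forms
an estimate $\hat K$ from $(Y^n,\Pi,B)$. As in \cite{SWY24}, the protocol is
$(\varepsilon,\delta_1,\delta_2)$-secure if
\begin{align}
\Pr(\hat K\ne K_B)&\le\varepsilon,\label{eq:correct}\\
d_{\mathtt{var}}(P_{K_{\overline B}Y^n\Pi B},
P_{K_{\overline B}}\times P_{Y^n\Pi B})&\le\delta_1,\label{eq:sec1}\\
d_{\mathtt{var}}(P_{BK_0K_1X^n\Pi},
P_B\times P_{K_0K_1X^n\Pi})&\le\delta_2.\label{eq:sec2}
\end{align}
The OT capacity is the supremum of the rates $R$ such that, for all
$\varepsilon,\delta_1,\delta_2>0$ and all large $n$, such a protocol exists
with $l\ge nR$.

The BSEC$(p,q)$ outputs the erasure symbol $\er$ with probability $p$.
Otherwise it outputs $X\oplus E$, where $E\sim\mathrm{Bern}(q)$. The case
$p=0$ is the BSC. We write $\COT(p,q)$ for the OT capacity and
\begin{align*}
\CSh(p,q)=(1-p)(1-h(q))
\end{align*}
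for the Shannon capacity. Throughout, $0<q<1/2$; the range $1/2<q<1$ follows
by flipping the output.

By \cite[Th.~1]{RP14}, the OT capacity of any discrete memoryless channel is
at most
\begin{align*}
\max_{P_X}\min_{P_{J|X}}\big[I(X\wedge J|Y)+I(X\wedge Y|J)\big],
\end{align*}
where $J-X-Y$ is a Markov chain. For the BSEC, fix $P_{J|X}$ to be a BSC with
crossover probability $0\le d\le1/2$. The expression in brackets is then
concave in $P_X$ \cite[Sec.~III]{RP14} and invariant under flipping the
input, so the uniform input maximizes it. With $q*d=d+q(1-2d)$, this gives
\begin{align}
\COT(p,q)\le p+(1-p)\big[2h(q*d)-h(q)\big]-h(d).\label{eq:upper}
\end{align}
The choices $d=1/2$ and $d=0$ give the bounds $\CSh(p,q)$ and $p+(1-p)h(q)$
of \cite{AC13}.

\section{Review of Known Protocols for BSEC}\label{sec:review}

We use two standard facts on universal hashing \cite[Chs.~6 and~7]{TW23}. Let
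$(U^k,V^k)$ be i.i.d.\ on finite alphabets, and fix $\Delta>0$. Every hash
function is drawn independently from a universal family and is made public.

\paragraph*{Information Reconciliation}
From $V^k$ and a hash of $U^k$ of length $\lceil k(H(U|V)+\Delta)\rceil$, one
can recover $U^k$ with error probability tending to $0$ as $k\to\infty$.

\paragraph*{Privacy Amplification}
Let an observer hold $V^k$ and any further message of $\kappa$ bits. A fresh
hash of $U^k$ of length at most $\lfloor k(H(U|V)-\Delta)\rfloor-\kappa$ is
uniform and independent of his observation, up to a variational distance
tending to $0$.

\smallskip
The standard protocol \cite{AC13} derives the key for $K_B$ from unerased
symbols and the key for $K_{\overline B}$ from equally many erased symbols.
It gives
\begin{align}
\COT(p,q)\ge\min\{p,1-p\}(1-h(q)).\label{eq:standard}
\end{align}
To describe erasure emulation, put $p_1=p$, $q_1=q$, and
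\begin{align*}
p_{t+1}=2q_t(1-q_t),\qquad q_{t+1}=\frac{q_t^2}{1-p_{t+1}}.
\end{align*}
Sending one bit twice over the BSC, and reading unequal outputs as an
erasure, yields a BSEC$(p_2,q_2)$. Hence \cite[Example~1]{AC13}
\begin{align}
\COT(0,q)\ge\tfrac12\COT(p_2,q_2).\label{eq:pair}
\end{align}
The chain rule for two noise bits reads
$2h(q)=h(p_2)+p_2+(1-p_2)h(q_2)$, or equivalently
\begin{align}
\CSh(0,q)=\tfrac12\CSh(p_2,q_2)+\tfrac12(1-h(p_2)).\label{eq:chain}
\end{align}
The main theorem of \cite{SWY24} states that, for $p\le1/2$ and every $T$,
\begin{align}
\COT(p,q)\ge\sum_{t=1}^T\bigg\{\prod_{j=1}^{t-1}\frac{1-2p_j}{2}\bigg\}
p_t(1-h(q_t)).\label{eq:SWY}
\end{align}
The right side increases with $T$. Its limit $R_\infty$ satisfies
$R_\infty(p,q)=p(1-h(q))+\frac{1-2p}{2}R_\infty(p_2,q_2)$, so that
\eqref{eq:chain} gives
\begin{align}
&\CSh(p,q)-R_\infty(p,q)\nonumber\\
&\quad=\sum_{t=1}^\infty\bigg\{\prod_{j=1}^{t}\frac{1-2p_j}{2}\bigg\}
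(1-h(p_{t+1})).\label{eq:SWYgap}
\end{align}
Finally, reverse reconciliation \cite[Cor.~1]{KW26} gives
\begin{align}
\COT(0,q)\ge h(p_2)-h(q)=\CSh(0,q)-(1-h(p_2)).\label{eq:KW}
\end{align}

Bounds for different erasure probabilities can be combined by time sharing.

\begin{lemma}\label{lem:concave}
For fixed $q$, $\COT(p,q)$ is concave in $p\in[0,1]$.
\end{lemma}
\begin{proof}
Let $p=\lambda p'+(1-\lambda)p''$. Each erasure indicator can be generated by
first drawing a label, with probabilities $\lambda$ and $1-\lambda$, and then
erasing with probability $p'$ or $p''$ accordingly. Let $\PS$ send uniform
bits $X^n$. The receiver samples the labels from their conditional law given
the erasure indicators, and announces them. They are independent of
$(B,X^n)$. Given the labels, the channel uses are independent uses of
BSEC$(p',q)$ and BSEC$(p'',q)$.

To feed an input $x$ into use $i$, the sender announces $x\oplus X_i$, and
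the receiver adds this bit to $Y_i$ unless $Y_i=\er$. The announced bit is
uniform and independent of the simulated input and output. The parties can
thus run one OT protocol on each of the two channels, with the same $B$, and
concatenate the strings. Given $B$ the two runs are independent, so the
errors in \eqref{eq:correct}--\eqref{eq:sec2} add up. The law of large
numbers for the labels gives the rate.
\end{proof}

Thus, if $R$ is achievable for the BSC and $p\le1/2$, then
\eqref{eq:standard} at $p=1/2$ yields
\begin{align}
\COT(p,q)&\ge p(1-h(q))+(1-2p)R\nonumber\\
&=\CSh(p,q)-(1-2p)(1-h(q)-R).\label{eq:separate}
\end{align}
This is the rate of handling the erasures and the leftover symbols
separately.

\section{Protocol with Hashed Parities}\label{sec:protocol}

We first explain the idea on a pair of inputs $(X_1,X_2)$ that is assigned to
the string $K_0$. A receiver with $B=0$ fills the pair with two unerased
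indices. The sender does not reveal $X_1\oplus X_2$. She sends a hash of many
such parities, at rate $h(p_2)$, and the receiver decodes it and replies with
the noise parity $Z$. If $Z=1$, his observation says nothing about $X_1$.

A receiver with $B=1$ cannot decode, so he makes up $Z\sim\mathrm{Bern}(p_2)$.
He does so before he selects the pair. If $Z=0$, he selects two erased
indices. If $Z=1$, he selects an \emph{unerased} first index and an erased
second index. In both cases his outputs say nothing about $X_1\oplus X_2$.
When $Z=1$, he has a noisy copy of the bit $X_1$ that is hidden from the
receiver with $B=0$, and so this bit can serve $K_1$.

On average, the pair contributes
$1-h(p_2)+(1-p_2)(1-h(q_2))=2(1-h(q))$ bits to $K_0$ and $p_2(1-h(q))$ bits
to $K_1$. Assign equally many pairs to the two strings. Then every unerased
symbol yields its full $1-h(q)$ bits, while only a fraction $(2-p_2)/4<1/2$
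of the symbols has to be erased. The full protocol goes further in two ways.
It pairs the bits with $Z=0$ again, and it reuses the bits with $Z=1$ as
second members of pairs for the other string.

\subsection{From Finite Schemes to OT Protocols}

We separate the coding argument from the construction. A \emph{scheme} is a
fixed finite sequence of steps between $\PS$, who has no input, and $\PR$,
who has $B$ and private randomness. There are three kinds of steps.
\begin{itemize}
\item \emph{Draw.} $\PR$ privately decides whether a new position $i$ is
erased. $\PS$ obtains a fresh uniform bit $X_i$. $\PR$ obtains $Y_i=\er$ if
the position is erased, and otherwise $Y_i=X_i\oplus E_i$ with a fresh
$E_i\sim\mathrm{Bern}(q)$.
\item \emph{Announce.} $\PR$ sends a bit to $\PS$.
\item \emph{Deliver to $b$.} $\PS$ computes a bit from what she has observed.
$\PR$ obtains this bit if $B=b$, and obtains nothing otherwise.
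\end{itemize}
A step may be skipped, by a rule that depends only on the earlier
announcements.

Let $\mathbf X$ denote all the inputs and $\mathbf Z$ all the announcements.
Let $V$ consist of $\mathbf Z$, the outputs, and the delivered bits that
$\PR$ obtains. The scheme is \emph{oblivious} if $(\mathbf X,\mathbf Z)$ has
the same law for $B=0$ and $B=1$. We write $H_b$ for entropy conditioned on
$B=b$. For a delivery step $\alpha$, let $M_\alpha$ be its bit ($0$ if the
step is skipped), and let $V_\alpha$ be the part of $V$ that precedes it. The
\emph{cost} of the deliveries to $b$ is
\begin{align*}
c_b=\sum_{\alpha\text{ delivers to }b}H_b(M_\alpha|V_\alpha).
\end{align*}

\begin{algorithm}[t]
\caption{OT from an Oblivious Scheme}\label{prot:compile}
\begin{algorithmic}[1]
\STATE $\PS$ transmits uniform bits $X^n$ over the BSEC.
\STATE The parties run $k=\lfloor n/(\nu(1+\Delta))\rfloor$ copies of the
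scheme in parallel, step by step.
\begin{itemize}
\item For a draw, $\PR$ announces a uniformly random unused index of the kind
(erased or unerased) that he has decided on. If none is left, he aborts.
\item Announcements are sent as they are.
\item For a step $\alpha$ that delivers to $b$, $\PS$ sends a hash of
$M_\alpha^k$ of length $\lceil k(H_b(M_\alpha|V_\alpha)+\Delta)\rceil$. If
$B=b$, $\PR$ decodes $M_\alpha^k$ using $V_\alpha^k$. Otherwise he ignores
the hash.
\end{itemize}
\STATE For $b=0,1$, $\PS$ sends a hash of $U_b^k$ of length
$\lceil k(H_b(U_b|V)+\Delta)\rceil$. She also sends $K_b\oplus F_b(U_b^k)$,
where $F_b$ is a hash function with $l$ output bits.
\STATE $\PR$ decodes $U_B^k$ using $V^k$, and recovers $K_B$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:compile}
Let $0<p<1$ and $\nu>0$. Consider an oblivious scheme in which, for each
value of $B$, the expected numbers of erased and unerased draws are at most
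$\nu p$ and $\nu(1-p)$, respectively. Let $U_0,U_1$ be functions of
$(\mathbf X,\mathbf Z)$, and put
\begin{align*}
r_b=H_{\bb}(U_b|V,U_{\bb})-H_b(U_b|V)-c_b.
\end{align*}
Then $\COT(p,q)\ge\min\{r_0,r_1\}/\nu$.
\end{lemma}
\begin{proof}
Assume $r=\min\{r_0,r_1\}>0$, and let $\mu$ be the number of steps of the
scheme. We run Protocol~\ref{prot:compile} with a small $\Delta>0$ and
$l=\lfloor k(r-(\mu+3)\Delta)\rfloor$. Fix the value of $B$.

\emph{Coupling and correctness.} Let $n_\er$ be the number of erasures. The
receiver's selection of indices can be described as follows. He picks a
uniformly random permutation $\sigma$ of $[n]$ among those that map $[n_\er]$
onto the erased indices. He serves the erased draws with
$\sigma(1),\sigma(2),\ldots$ and the unerased draws with
$\sigma(n),\sigma(n-1),\ldots$. Given $n_\er$, the erased set is uniform.
Hence $\sigma$ is uniform over all permutations. It is independent of $n_\er$
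and of the inputs and noise bits listed in the order $\sigma$, and these bits
are i.i.d.

We can therefore couple the protocol with $k$ independent runs of the scheme,
independent of $(\sigma,n_\er)$, so that the two agree until the indices of
one kind run out or a hash is decoded wrongly. The first event has
probability $o(1)$ by the law of large numbers and the choice of $k$. The
second has probability $o(1)$ by information reconciliation, applied at most
$\mu+1$ times to the i.i.d.\ runs. This proves \eqref{eq:correct}.

\emph{Security for $\PR$.} As long as the indices do not run out, the
announced indices are the values of $\sigma$ at distinct arguments. They thus
form a uniformly random sequence of distinct indices, independent of the $k$
runs. The inputs that are never drawn are uniform and independent of both.
All other messages are computed from $(\mathbf X,\mathbf Z)^k$, the strings,
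and the hash functions. So, up to variational distance $o(1)$, the view
$(K_0,K_1,X^n,\Pi)$ is obtained from $(\mathbf X,\mathbf Z)^k$ by a
randomized map that does not involve $B$. Since the scheme is oblivious,
\eqref{eq:sec2} follows.

\emph{Security for $\PS$.} Let $B=\bb$. Up to variational distance $o(1)$,
the announced indices and $Y^n$ can be generated from $V^k$ and independent
randomness. The hashes of the bits delivered to $\bb$, the hash of
$U_{\bb}^k$, and $F_{\bb}(U_{\bb}^k)$ are determined by $(V^k,U_{\bb}^k)$ and
the hash functions. Apart from the two ciphertexts, what remains are the
hashes of the bits delivered to $b$ and the hash of $U_b^k$. Their total
length is at most
\begin{align*}
k\big(c_b+H_b(U_b|V)+(\mu+1)\Delta\big)+\mu+1 .
\end{align*}
Apply privacy amplification to $U_b^k$, with side information
$(V,U_{\bb})^k$. For large $k$, our choice of $l$ makes $F_b(U_b^k)$
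asymptotically uniform and independent of all of the above. It is used as a
one-time pad for $K_b$, which proves \eqref{eq:sec1}.

Finally, $l/n\to(r-(\mu+3)\Delta)/(\nu(1+\Delta))$, and we let $\Delta\to0$.
\end{proof}

\subsection{The Alternating Scheme}

Let $N$ be even. The \emph{pairing procedure} acts on a string
$e\in\{0,1\}^N$, whose coordinates we call slots. It starts from the list
${\cal A}_1=(1,\ldots,N)$ and empty sets ${\cal S},{\cal R}$. In round $t$,
the list ${\cal A}_t$ is split into consecutive pairs; if its length is odd,
its last slot goes to ${\cal R}$. For each pair $(i,j)$, the bit
$e_i\oplus e_j$ is recorded and $j$ is removed. The slot $i$ goes to
${\cal S}$ if the recorded bit is $1$, and to ${\cal A}_{t+1}$ otherwise. The
procedure stops at the first empty list.

We write $z(e)$ for the record. Each pair is determined by the bits recorded
before it, and the record determines ${\cal S}$ and ${\cal R}$. The pairs are
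the edges of a forest on $[N]$ with root set ${\cal S}\cup{\cal R}$, so there
are $N-|{\cal S}|-|{\cal R}|$ of them. All even slots are removed in the first
round. Hence ${\cal S}$ contains only odd slots, and $|{\cal S}|\le N/2$.
Moreover, $|{\cal R}|\le\log N+1$.

The density of ${\cal S}$ is governed by
\begin{align}
f(q)=\sum_{t=1}^\infty\frac{p_{t+1}}{2^t}\prod_{j=2}^t(1-p_j).\label{eq:f}
\end{align}
We have $q(1-q)\le f(q)\le1/3$. The lower bound is the first term. The upper
bound follows by induction on the partial sums from
$f(q)=\frac{p_2}{2}+\frac{1-p_2}{2}f(q_2)$ and $p_2\le1/2$. The series
converges uniformly, so $f(q)\to1/3$ as $q\to1/2$.

\begin{lemma}\label{lem:pairing}
Let $E^N$ be i.i.d.\ $\mathrm{Bern}(q)$, $Z=z(E^N)$, and
$\tau_N=\Ex|{\cal S}|$. Given $Z$, the bits $E_i$, $i\in{\cal S}\cup{\cal R}$,
are independent, and those with $i\in{\cal S}$ are uniform. Furthermore,
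$H(Z)\le Nh(q)-\tau_N$ and $\tau_N/N\to f(q)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
At any time, fixing the record so far amounts to fixing the parities along
the edges of the current forest. Each such constraint involves a single tree,
so the root bits are conditionally independent. For two independent
$\mathrm{Bern}(q_t)$ bits, the parity is $1$ with probability $p_{t+1}$. The
first bit is uniform given parity $1$, and is $\mathrm{Bern}(q_{t+1})$ given
parity $0$. By induction, the bits in ${\cal A}_t$ are $\mathrm{Bern}(q_t)$
and those in ${\cal S}$ are uniform. In particular,
$Nh(q)-H(Z)=H(E^N|Z)\ge\tau_N$.

It also follows that
$\Ex|{\cal A}_{t+1}|=(1-p_{t+1})\Ex\lfloor|{\cal A}_t|/2\rfloor$. Thus the
expected number of pairs in round $t$, divided by $N$, tends to
$2^{-t}\prod_{j=2}^t(1-p_j)$, and it never exceeds $2^{-t}$. Each such pair
adds a slot to ${\cal S}$ with probability $p_{t+1}$. Dominated convergence
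gives the limit of $\tau_N/N$.
\end{proof}

\begin{algorithm}[t]
\caption{Alternating Scheme with Parameters $N,L$}\label{prot:scheme}
\begin{algorithmic}[1]
\STATE Put ${\cal S}_0=\emptyset$. For each stage $s=1,\ldots,2L$, let
$b_s=s\bmod2$ and carry out Steps 2--5.
\STATE The positions that occupied the slots ${\cal S}_{s-1}$ of the previous
stage are placed, in order, in the slots $2,4,\ldots,2|{\cal S}_{s-1}|$. Each
other slot is filled by a new draw in Step 3 or Step 4.
\STATE If $B=b_s$, $\PR$ makes all new draws unerased.
\STATE If $B\ne b_s$, $\PR$ first samples a fresh i.i.d.\ $\mathrm{Bern}(q)$
string $\tilde E^N$ and computes $z(\tilde E^N)$ and its set ${\cal S}$. He
makes the new draws in ${\cal S}$ unerased and all other new draws erased.
\STATE The parties go through the pairing procedure. For each pair $(i,j)$,
$\PS$ delivers $M_{ij}=X_i\oplus X_j$ to $b_s$, and $\PR$ announces the bit
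to be recorded:
\begin{align*}
Z_{ij}=\begin{cases}M_{ij}\oplus Y_i\oplus Y_j&\text{if }B=b_s,\\
\tilde E_i\oplus\tilde E_j&\text{if }B\ne b_s.\end{cases}
\end{align*}
The resulting sets are called ${\cal S}_s$ and ${\cal R}_s$.
\end{algorithmic}
\end{algorithm}

Our scheme is Protocol~\ref{prot:scheme}. Each stage consists of $N$ draw
steps and $N-1$ deliveries with their announcements, some of which are
skipped. Combined with Protocol~\ref{prot:compile}, it gives our main result.

\begin{theorem}\label{thm:main}
For $0<q<1/2$ and $0\le p\le1$,
\begin{align}
\COT(p,q)\ge\min\bigg\{1-p,\ \frac{p}{1-2f(q)}\bigg\}(1-h(q)).
\label{eq:main}
\end{align}
Consequently, $\COT(p,q)=(1-p)(1-h(q))$ whenever
\begin{align*}
p\ge p^\star(q):=\frac{1-2f(q)}{2-2f(q)} .
\end{align*}
\end{theorem}
\begin{proof}
We may assume $0<p<1$. We apply Lemma~\ref{lem:compile} to
Protocol~\ref{prot:scheme}, and let $U_b$ consist of all bits delivered to
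$b$. Call stage $s$ \emph{active} if $B=b_s$, and \emph{passive} otherwise.
The two kinds alternate.

\emph{Obliviousness.} In a passive stage, the inherited positions occupy even
slots, while ${\cal S}_s$ contains only odd slots. So all positions in
${\cal S}_s$ are new and unerased, and their outputs are not used in that
stage. It follows that, in an active stage, all $N$ positions are unerased,
and their noise bits are i.i.d.\ and independent of the inputs and of the
earlier announcements. The record of such a stage is $z(E^N)$, because
$Z_{ij}=E_i\oplus E_j$. The record of a passive stage is $z(\tilde E^N)$.

Hence, for either value of $B$, the $2L$ records are independent copies of
the variable $Z$ of Lemma~\ref{lem:pairing}. Given the records, the inputs
are uniform and independent of the noise. The scheme is therefore oblivious.

\emph{Cost.} Let $B=b$. Before the delivery of $M_{ij}$ to $b$, the receiver
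knows $Y_i\oplus Y_j$ and the earlier bits of the current record. The
conditional entropy of $M_{ij}$ is thus at most that of $Z_{ij}$ given those
earlier bits. By the chain rule and Lemma~\ref{lem:pairing},
\begin{align}
c_b\le L\,H(Z)\le L(Nh(q)-\tau_N).\label{eq:cost}
\end{align}
Clearly $H_b(U_b|V)=0$.

\emph{Secrecy.} Let $B=\bb$, and condition on all the records. Write
$X^{(s)}$ and $Y^{(s)}$ for the inputs and outputs in the slots of stage $s$,
and $M^{(s)}$ for the bits delivered in that stage. Since the pairs form a
forest, the map
\begin{align*}
X^{(s)}\mapsto\big(M^{(s)},X^{(s)}_{{\cal R}_s},X^{(s)}_{{\cal S}_s}\big)
\end{align*}
is a bijection. Also, $X^{(s)}$ consists of $X^{(s-1)}_{{\cal S}_{s-1}}$ and
new inputs. By induction on $s$, the strings
\begin{align}
M^{(s)},\ X^{(s)}_{{\cal R}_s}\ \ (1\le s\le2L),\quad\text{and}\quad
X^{(2L)}_{{\cal S}_{2L}}\label{eq:basis}
\end{align}
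are together a bijective image of $\mathbf X$. They are therefore uniform and
mutually independent.

Every unerased position belongs to exactly one active stage, except for those
in ${\cal S}_{2L}$ when the last stage is passive. In an active stage we have
$Y_i\oplus Y_j=M_{ij}\oplus Z_{ij}$ along each edge. So $Y^{(s)}$ is
determined by $M^{(s)}$, which is part of $U_{\bb}$, and by the outputs at
the roots. Thus $(V,U_{\bb})$ is a function of
\begin{enumerate}
\item[(i)] $U_{\bb}$;
\item[(ii)] the outputs $Y^{(s)}_{{\cal R}_s}$ of the active stages, and
$Y^{(2L)}_{{\cal S}_{2L}}$ if the last stage is passive;
\item[(iii)] the outputs $Y^{(s)}_{{\cal S}_s}$ of the active stages.
\end{enumerate}
By Lemma~\ref{lem:pairing}, the noise bits in (iii) are uniform, mutually
independent, and independent of $\mathbf X$ and of the noise bits in (ii).
Hence (iii) is independent of $\mathbf X$ and (ii) jointly. Items (i) and
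(ii) involve only independent noise and strings in \eqref{eq:basis} other
than those that form $U_b$. So $U_b$ is uniform and independent of
$(V,U_{\bb})$. Averaging its length over the records gives
\begin{align*}
H_{\bb}(U_b|V,U_{\bb})=L\big(N-\tau_N-\Ex|{\cal R}|\big).
\end{align*}
Together with \eqref{eq:cost}, this yields
\begin{align*}
r_b\ge L\big(N(1-h(q))-\log N-1\big).
\end{align*}

\emph{Number of draws.} There are at most $LN+|{\cal S}_{2L}|\le(L+1)N$
unerased draws. Erased draws occur only in passive stages, and such a stage
has $N-|{\cal S}_{s-1}|-|{\cal S}_s|$ of them. Their expected total is at
most $L(N-2\tau_N)+N$. So Lemma~\ref{lem:compile} applies with
\begin{align*}
\nu=\max\bigg\{\frac{(L+1)N}{1-p},\ \frac{L(N-2\tau_N)+N}{p}\bigg\}.
\end{align*}
Letting $L\to\infty$ and then $N\to\infty$ proves \eqref{eq:main}. The minimum
in \eqref{eq:main} equals $1-p$ exactly when $p\ge p^\star(q)$, and then
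\eqref{eq:upper} with $d=1/2$ gives equality.
\end{proof}

For $q=0.1,\,0.2,\,0.3,\,0.4$, the values of $p^\star(q)$, rounded up, are
$0.448,\,0.391,\,0.333,\,0.279$. In general $1/4\le p^\star(q)<1/2$, and
$p^\star(q)\to1/4$ as $q\to1/2$.

For small $q$, the gain over $1/2$ has the right order. Indeed, the right
side of \eqref{eq:upper} equals
\begin{align*}
\CSh(p,q)+(1-h(d))-2(1-p)(1-h(q*d)),
\end{align*}
and $(1-h(q*d))/(1-h(d))\to(1-2q)^2$ as $d\to1/2$. So the bound of
\cite{RP14} shows that $\COT<\CSh$ when $(1-p)(1-2q)^2>1/2$. Let $p_c(q)$ be
the infimum of the $p$ for which $\COT(p,q)=\CSh(p,q)$. Since
$1/2-p^\star=f/(2-2f)$, we obtain
\begin{align}
\frac{q(1-q)}{2}\le\frac12-p^\star(q)\le\frac12-p_c(q)
\le\frac{2q(1-q)}{(1-2q)^2}.\label{eq:threshold}
\end{align}

\subsection{Below the Threshold}

We now use Theorem~\ref{thm:main} in place of the standard protocol at every
level of the recursion of \cite{SWY24}. Put
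\begin{align*}
w_t=\max\bigg\{0,\ 1-\frac{p_t}{p^\star(q_t)}\bigg\},\qquad
\omega_t=\prod_{j=1}^t\frac{w_j}{2}.
\end{align*}

\begin{theorem}\label{thm:recursive}
Let $0<q<1/2$ and $0\le p\le1$. If $R$ is achievable for the BSC with
crossover probability $q$, then
\begin{align}
\COT(p,q)\ge\CSh(p,q)-w_1(1-h(q)-R).\label{eq:joint}
\end{align}
Moreover, for every $T\ge1$,
\begin{align}
\COT(p,q)\ge{}&\CSh(p,q)-\sum_{t=1}^T\omega_t(1-h(p_{t+1}))\nonumber\\
&-\omega_T(1-h(p_{T+1})).\label{eq:recursive}
\end{align}
For $0\le p<1/2$ and all sufficiently large $T$, the right side of
\eqref{eq:recursive} is strictly larger than $R_\infty(p,q)$, and hence than
every bound \eqref{eq:SWY}.
\end{theorem}
\begin{proof}
Let $G=\CSh-\COT$. By Lemma~\ref{lem:concave}, $G$ is convex in $p$, and by
Theorem~\ref{thm:main} it vanishes for $p\ge p^\star(q)$. Hence
$G(p_t,q_t)\le w_tG(0,q_t)$, and the case $t=1$ gives \eqref{eq:joint}. By
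\eqref{eq:pair} and \eqref{eq:chain},
\begin{align*}
G(p_t,q_t)\le\frac{w_t}{2}\big[1-h(p_{t+1})+G(p_{t+1},q_{t+1})\big].
\end{align*}
Use this for $t<T$. For $t=T$, use $G(p_T,q_T)\le w_T(1-h(p_{T+1}))$, which
follows from \eqref{eq:KW}. This proves \eqref{eq:recursive}.

The last term of \eqref{eq:recursive} tends to $0$ as $T\to\infty$, so it
remains to compare the series with \eqref{eq:SWYgap}. Since $p^\star<1/2$, we
have $w_t\le1-2p_t$, with strict inequality if $0<p_t<1/2$. The latter holds
for all $t\ge2$. So each term of our series is at most the corresponding term
of \eqref{eq:SWYgap}, and the term $t=2$ is strictly smaller.
\end{proof}

For $0<p<1/2$ we have $w_1<1-2p$. Thus \eqref{eq:joint} strictly improves
\eqref{eq:separate} for every achievable $R<1-h(q)$. For the BSC itself, we
obtain half of the gap in \eqref{eq:KW} when the noise is not too small.

\begin{corollary}\label{cor:bsc}
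For $0.3\le q<1/2$,
\begin{align*}
\COT(0,q)\ge1-h(q)-\tfrac12\big(1-h(2q(1-q))\big).
\end{align*}
\end{corollary}
\begin{proof}
In this range, $1-p_2\le0.58$ and $y:=q_2(1-q_2)\ge0.131$. The first two
terms of \eqref{eq:f} give $f(q_2)\ge y+y^2/(2-4y)>0.14$. Hence
$(1-p_2)(1-f(q_2))<0.58\cdot0.86<1/2$, which means that $p_2>p^\star(q_2)$.
So $w_2=0$, and we apply \eqref{eq:recursive} with $T=2$.
\end{proof}

Table~\ref{tab:compare} compares the bounds. In its first three rows, the new
bound is the OT capacity.

\begin{table}[t]
\centering
\caption{Lower bounds on $\COT(p,q)$ and the upper bound $\CSh(p,q)$}
\label{tab:compare}
\begin{tabular}{cc|ccc|c}
$p$&$q$&$R_\infty$ \cite{SWY24}&\eqref{eq:separate} with \cite{KW26}&
\eqref{eq:recursive}, $T=2$&$\CSh$\\\hline
0.45&0.1&0.2475&0.2601&0.2921&0.2921\\
0.40&0.2&0.1349&0.1477&0.1668&0.1668\\
0.35&0.3&0.0680&0.0716&0.0772&0.0772\\
0.10&0.3&0.0824&0.0920&0.1004&0.1068\\
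0&0.3&0.0882&0.1002&0.1094&0.1187
\end{tabular}
\end{table}

\section{Low Crossover Probability}\label{sec:low}

When $q$ is small, few pairs contain an error, and longer blocks work better.
Block parities were used for the BSC in \cite{SW25,Mergen26}. Here we align
the blocks of odd noise parity with unerased symbols of the other string.

\begin{lemma}\label{lem:block}
For $m\ge1$, let $\pi=(1-(1-2q)^m)/2$ and $\bar p=(1-\pi)/2$. Then
\begin{align*}
\COT(\bar p,q)\ge\bar p-(1-\bar p)h(q)+\frac{\pi}{m}\log m .
\end{align*}
\end{lemma}
\begin{proof}
The scheme has two blocks of $m$ positions, indexed by $b=0,1$. The parity of
the inputs of block $b$ is delivered to $b$, and $\PR$ then announces a bit
$Z_b$. If $B=b$, he draws the block unerased, and $Z_b$ is the parity of its
noise. If $B\ne b$, he samples $Z_b\sim\mathrm{Bern}(\pi)$ in advance; he
draws the whole block unerased if $Z_b=1$, and erased if $Z_b=0$.

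For either value of $B$, the bits $Z_0,Z_1$ are i.i.d.\ $\mathrm{Bern}(\pi)$
and independent of the inputs, so the scheme is oblivious. The expected
numbers of erased and unerased draws are $(1-\pi)m$ and $(1+\pi)m$. We can
thus take $\nu=2m$ at erasure probability $\bar p$.

Include the inputs of block $b$ in $U_b$ if $Z_b=0$, and in $U_{\bb}$ if
$Z_b=1$. Let $\eta_z$ be the entropy of $m$ i.i.d.\ $\mathrm{Bern}(q)$ bits
conditioned on having parity $z$. The two blocks are independent given $B$,
and so
\begin{align*}
H_{\bb}(U_b|V,U_{\bb})&=(1-\pi)m+\pi\eta_1,\\
H_b(U_b|V)&=(1-\pi)\eta_0+\pi mh(q),\\
c_b&=h(\pi).
\end{align*}
Since $h(\pi)+(1-\pi)\eta_0+\pi\eta_1=mh(q)$, we get
\begin{align*}
r_b=(1-\pi)m-(1+\pi)mh(q)+2\pi\eta_1 .
\end{align*}
Among the strings of odd parity, the $m$ strings of weight one are the most
likely. Each odd string therefore has conditional probability at most $1/m$,
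and $\eta_1\ge\log m$. Lemma~\ref{lem:compile} completes the proof.
\end{proof}

\begin{theorem}\label{thm:low}
For $0\le p\le1/2$ and $0<q\le1/4$,
\begin{align*}
\COT(p,q)={}&p+(1-p)\,q\log\frac{(1-2p+q)^2}{q}\\
&+O\Big(q\log\log\frac1q\Big),
\end{align*}
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Put $a=1-2p$ and $\Lambda=\log(1/q)\ge2$. Note that $q\Lambda\le1$,
$h(q)=q\Lambda+O(q)$, and $2(1-p)=1+a$. It suffices to show that $\COT(p,q)$
is within $O(q\log\Lambda)$ of
\begin{align*}
\Phi=p-(1-p)h(q)+(1+a)\,q\log\frac{a+q}{q}.
\end{align*}

\emph{Upper bound.} For $0<d\le1/2$, the concavity of $h$ gives
$h(q*d)\le h(d)+q\log(1/d)$. So \eqref{eq:upper} yields
\begin{align*}
\COT(p,q)\le p-(1-p)h(q)+ah(d)+(1+a)\,q\log\frac1d .
\end{align*}
Take $d=q/((a+q)\Lambda)\le1/2$. Then
\begin{align*}
ah(d)\le ad\log\frac{e}{d}\le\frac q\Lambda\log\frac{2e\Lambda}{q}=O(q),
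\end{align*}
and the upper bound becomes $\Phi+O(q\log\Lambda)$.

\emph{Lower bound.} If $a<q$, then \eqref{eq:standard} gives
$\COT(p,q)\ge p-ph(q)\ge\Phi-2q$. So let $a\ge q$, and put
\begin{align*}
D=\log\frac aq\in[0,\Lambda],\qquad
m=\Big\lfloor\frac{\min\{a,1/\Lambda\}}{q}\Big\rfloor\ge1 .
\end{align*}
Then $D-\log\Lambda-1\le\log m\le\Lambda$. The number $\pi$ of
Lemma~\ref{lem:block} satisfies $mq(1-mq)\le\pi\le mq\le\min\{a,1/\Lambda\}$.
It follows that $\bar p\ge p$ and that
\begin{align}
\frac\pi m\log m\ge q\log m-q\ge qD-q\log\Lambda-2q.\label{eq:low1}
\end{align}
We also have
\begin{align}
h(p_2)\ge2q(1-q)(\Lambda-1)\ge2qD-O(q).\label{eq:low2}
\end{align}
Let $\lambda=p/\bar p$, so that $1-\lambda=(a-\pi)/(1-\pi)\ge a-1/\Lambda$.
By Lemma~\ref{lem:concave}, we may mix Lemma~\ref{lem:block}, with weight
$\lambda$, and \eqref{eq:KW}, with weight $1-\lambda$. This gives
\begin{align*}
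\COT(p,q)\ge{}&p-(1-p)h(q)\\
&+\lambda\frac\pi m\log m+(1-\lambda)h(p_2).
\end{align*}
By \eqref{eq:low1} and \eqref{eq:low2}, the second line is at least
\begin{align*}
(2-\lambda)qD-O(q\log\Lambda)\ge(1+a)qD-O(q\log\Lambda).
\end{align*}
Since $D\ge\log\frac{a+q}{q}-1$, the proof is complete.
\end{proof}

For fixed $p<1/2$ and $q\to0$, Theorem~\ref{thm:low} gives
\begin{align*}
\COT(p,q)=p+(1-p-o(1))h(q).
\end{align*}
The upper bound $p+(1-p)h(q)$ of \cite{AC13} is thus tight to first order in
$h(q)$; for $p=0$ this was already known \cite{KW26,Mergen26}. In contrast,
since $\COT(0,q)\le h(q)$, the separate treatment \eqref{eq:separate} can
never give more than $p+(1-3p)h(q)$, whichever BSC protocol is used. In
particular, a small amount of noise increases the OT capacity of every binary
erasure channel with $p<1/2$. For $1/3\le p<1/2$, this cannot be seen from
\eqref{eq:separate}.

\section{Discussions}\label{sec:discussion}

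We have shown that bit flips can take over part of the role of erasures at no
loss of rate, so that the Shannon capacity is attained with fewer than half
of the symbols erased. Several questions remain.

First, we have not determined the OT capacity for $p<p^\star(q)$, nor the
exact threshold $p_c(q)$. The two ends of \eqref{eq:threshold} differ by a
factor $4+o(1)$ as $q\to0$. Theorem~\ref{thm:main} gives no exact value for
$p<1/4$, and for the BSC with small $q$ we claim no improvement over
\cite{KW26}.

Second, our protocols use a number of rounds that does not depend on $n$, but
that grows as the rate in Theorem~\ref{thm:main} is approached. We do not
know how many rounds are necessary.

Third, the analysis is for passive adversaries only. A cheating receiver
could put unerased symbols into slots that ought to be erased, and the
protocol does not test for this.

\begin{thebibliography}{99}

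\bibitem{Yao82}
A.~C. Yao, ``Protocols for secure computations,'' in \emph{Proc. 23rd IEEE
FOCS}, 1982, pp. 160--164.

\bibitem{EGL85}
S.~Even, O.~Goldreich, and A.~Lempel, ``A randomized protocol for signing
contracts,'' \emph{Commun. ACM}, vol.~28, no.~6, pp. 637--647, 1985.

\bibitem{Kilian88}
J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc.
20th ACM STOC}, 1988, pp. 20--31.

\bibitem{CK88}
C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened
security assumptions,'' in \emph{Proc. 29th IEEE FOCS}, 1988, pp. 42--52.

\bibitem{NW08}
A.~C.~A. Nascimento and A.~Winter, ``On the oblivious-transfer capacity of
noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.
2572--2581, 2008.

\bibitem{AC13}
R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in
\emph{Information Theory, Combinatorics, and Search Theory}, LNCS vol. 7777.
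Springer, 2013, pp. 145--166.

\bibitem{RP14}
K.~S. Rao and V.~M. Prabhakaran, ``A new upperbound for the oblivious
transfer capacity of discrete memoryless channels,'' in \emph{Proc. IEEE
ITW}, 2014, pp. 35--39, arXiv:1405.2049.

\bibitem{SWY24}
S.~Suda, S.~Watanabe, and H.~Yamaguchi, ``An improved lower bound on
oblivious transfer capacity via interactive erasure emulation,'' in
\emph{Proc. IEEE ISIT}, 2024, pp. 1872--1877, arXiv:2401.14965.

\bibitem{SW25}
S.~Suda and S.~Watanabe, ``An improved lower bound on oblivious transfer
capacity using polarization and interaction,'' in \emph{Proc. IEEE ISIT},
2025, arXiv:2501.11883.

\bibitem{KW26}
S.~Koyama and S.~Watanabe, ``A new lower bound on oblivious transfer capacity
via reverse reconciliation,'' arXiv:2612.46743.

\bibitem{Mergen26}
G.~Mergen, ``Oblivious transfer capacity of the binary symmetric channel:
Low-noise and tension bounds,'' preprint, Dec. 2026.

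\bibitem{vN51}
J.~von Neumann, ``Various techniques used in connection with random digits,''
\emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12, pp. 36--38, 1951.

\bibitem{Peres92}
Y.~Peres, ``Iterating von Neumann's procedure for extracting random bits,''
\emph{Ann. Statist.}, vol.~20, no.~1, pp. 590--597, 1992.

\bibitem{VV05}
K.~G.~H. Vollbrecht and F.~Verstraete, ``Interpolation of recurrence and
hashing entanglement distillation protocols,'' \emph{Phys. Rev. A}, vol.~71,
062325, 2005.

\bibitem{WMUK07}
S.~Watanabe, R.~Matsumoto, T.~Uyematsu, and Y.~Kawano, ``Key rate of quantum
key distribution with hashed two-way classical communication,'' \emph{Phys.
Rev. A}, vol.~76, 032312, 2007.

\bibitem{TW23}
H.~Tyagi and S.~Watanabe, \emph{Information-theoretic Cryptography}.
Cambridge University Press, 2023.

\end{thebibliography}

\end{document}
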